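# Estimating Resistance Diameter with a Nearly Optimal Number of Laplacian Solves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The resistance diameter is the largest effective resistance between two nodes of a graph. On a graph with $n$ nodes and $m$ edges, the randomized algorithm FastRD approximates it within a factor $1\pm\epsilon$ in $\widetilde O((m+nl)/\epsilon^2)$ time. Here $l$ is the size of an approximate convex hull, and it can be linear in $n$. We remove the parameter $l$ and the random projection, and we make the dependence on $1/\epsilon$ linear. For connected undirected graphs with polynomially bounded weights and $n^{-2}\le\epsilon\le1/2$, we approximate the diameter and all $n$ resistance eccentricities with $\widetilde O(1/\epsilon)$ deterministically chosen Laplacian solves. This takes $m^{1+o(1)}/\epsilon$ time deterministically, and $\widetilde O(\min\{m/\epsilon,\ m+n/\epsilon^2\})$ time with high probability. The number of solves is optimal up to polylogarithmic factors among algorithms that access a weighted graph only through an approximate solver. We also prove that every connected graph has a set of $O(1/\epsilon)$ nodes that contains a $(1-\epsilon)$-approximate farthest node for every node, and that this size is optimal.

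## KEYWORDS

Resistance distance, Resistance diameter, Resistance eccentricity, Laplacian solver, Coreset, Query complexity

## 1 INTRODUCTION

Effective resistance measures how well two nodes are connected when all routes between them are available at once. It is a basic tool in graph sparsification [20], and it determines the commute times of random walks [17]. The largest resistance from a node $v$ is its eccentricity $c(v)$. The largest eccentricity is the resistance diameter $R(\mathcal G)$.

Estimating one resistance takes one Laplacian solve, but the diameter is a maximum over $\Theta(n^2)$ pairs. The algorithm FastRD [1, Theorem 4.8] projects the nodes at random into a Euclidean space and compares the $l$ points of an approximate convex hull. Its running time $\widetilde O((m+nl)/\epsilon^2)$ has two bottlenecks. The hull need not be small: already on a star, $l\ge n-1$ (Appendix H). Moreover, the projection costs $\widetilde\Theta(1/\epsilon^2)$ solves, however quickly the farthest pair is found afterwards.

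This paper avoids both steps. Graphs are connected and undirected, with polynomially bounded weights, and running times are stated for $n^{-2}\le\epsilon\le1/2$. The notation $\widetilde O(\cdot)$ hides powers of $\log n$. Our contributions are as follows.

- We show that, up to an additive constant, $c(v)$ is the average resistance from $v$ to a single probability distribution on the nodes. An energy argument for this distribution shows that $O(1/\epsilon)$ nodes suffice as approximate farthest nodes for the whole graph. Some unweighted graphs require $\Omega(1/\epsilon)$.

- We give a deterministic algorithm SandwichRD that approximates $R(\mathcal G)$ and every $c(v)$ within $1\pm\epsilon$ using $\widetilde O(1/\epsilon)$ solves. It runs in $m^{1+o(1)}/\epsilon$ time with a deterministic solver. With randomized solvers and sparsifiers it runs in $\widetilde O(\min\{m/\epsilon,\ m+n/\epsilon^2\})$ time, which improves the bound of [1] for every value of $l$.

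- We prove that, up to logarithmic factors, $1/\epsilon$ solves are necessary when a weighted graph is accessed only through an approximate solver. This holds even for randomized algorithms that output only the diameter.

## 2 RELATED WORK

The closest work is [1], together with the convex hull approach to resistance eccentricities in [16]. Both use the embedding of Spielman and Srivastava [20]. One can instead apply a Euclidean diameter algorithm to that embedding, but the exponent of $n$ then tends to $2$ as $\epsilon\to0$. It is $2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))$ with the polynomial method [2], and $2-\Theta(\epsilon^2)$ with the recent data structure of [11]. The near-linear bounds of Andoni, Jiang and Zharkov [4] for Hamming space concern factors close to $2$.

For resistances themselves, Jambulapati and Sidford [13] approximate all pairs in $\widetilde O(n^2/\epsilon)$ time. Dwaraknath, Karmarkar and Sidford [10] use hashing to reach $\widetilde O(m/\epsilon)$ time on expanders. Sparse graphs that preserve resistances are constructed in [6, 12].

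Several of our ingredients have precedents. Refining upper and lower bounds at their largest gap is the sandwich method for convex functions [18]. Bound refinement is also a known heuristic for the shortest-path diameter [22]. Small sets of approximate farthest points, called coresets, are studied for minor-free and planar shortest-path metrics in [5, 14]. Our convergence recurrence has the form familiar from the Frank–Wolfe method [8].

Our auxiliary routine for single-source resistances is a form of probing [23]. It combines the Count-Min inner product estimator [9] with small-bias hashing [3]. Its choice of subsets is modeled on the diagonally dominant subsets of [15]. The lower bound uses the Gaussian conditioning technique of [19].

## 3 PRELIMINARIES

### 3.1 Graphs and Laplacian Solves

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, $m$ edges and Laplacian $L$. Edge weights lie in $[n^{-C},n^C]$ for a known constant $C$. We write $\mathbf 1_A$ for the indicator vector of $A\subseteq V$, and $I_A$ for the corresponding diagonal matrix. The symbol $\le$ between vectors or matrices is entrywise. As in [1], time counts arithmetic operations.

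DEFINITION 3.1. *A solve of accuracy $\delta$ takes a nonempty set $T\subsetneq V$, a nonnegative diagonal matrix $\Delta$ and a vector $b$. For $M=(L+\Delta)[T,T]$, it returns $x$ with*
$$\|x-M^{-1}b\|_M\le\delta\|M^{-1}b\|_M .$$
*A product of $L$ with a vector also counts as one solve.*

Such a system is a Laplacian system with one grounded node. Computing $L^\dagger b$ reduces to the case $|T|=n-1$, $\Delta=0$.

LEMMA 3.2. *For polynomially bounded weights, a solve takes $\widetilde O(m\log(1/\delta))$ time with high probability [21], and $m^{1+o(1)}\log(1/\delta)$ time deterministically [7, Corollary 6.9].*

In our algorithms, each $M$ has its eigenvalues between $n^{-O(1)}$ and $n^{O(1)}$, and each $b$ has norm at most $n^{O(1)}$. A suitable $\delta=n^{-O(1)}$ therefore achieves any prescribed inverse polynomial error in every entry. The proofs specify the errors they tolerate.

### 3.2 Resistance Distance and Green's Matrices

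The resistance distance $r(u,v)=(e_u-e_v)^\top L^\dagger(e_u-e_v)$ is a metric. Put $c(v)=\max_u r(u,v)$ and $R(\mathcal G)=\max_v c(v)$. Fix a node $s$, and let $g(v)=r(s,v)$ and $\rho=c(s)$. The triangle inequality gives
$$c(v)\ge R(\mathcal G)/2\ge\rho/2\qquad\text{for all }v.\tag{1}$$

For $s\in S\subseteq V$, the Green's matrix $\Gamma_S$ is the inverse of $L[V\setminus S,V\setminus S]$, padded with zeros. Write $\Gamma=\Gamma_{\{s\}}$ and $H_S=I-\Gamma_SL$. Thus $H_Sf$ is the harmonic extension of the values of $f$ on $S$. We use the following standard facts; see [17, Chapter 2] for background.

- **(F1)** $\Gamma_S$ is symmetric, positive semidefinite and entrywise nonnegative, and $\Gamma_S(v,v)\le g(v)$.
- **(F2)** Each entry of $H_Sf$ is a convex combination of the values of $f$ on $S$, with coefficients independent of $f$.
- **(F3)** For $w\notin S$, we have $\Gamma_{S\cup\{w\}}=\Gamma_S-\Gamma_Se_we_w^\top\Gamma_S/\Gamma_S(w,w)$.
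- **(F4)** $L\Gamma e_u=e_u-e_s$, $\ \Gamma(v,v)=g(v)$, and $r(u,v)=g(u)+g(v)-2\Gamma(u,v)$.

For dense graphs we also use the following consequence of [12, Theorem 5], obtained by a union bound over pairs of nodes.

LEMMA 3.3. *For $\epsilon<1/100$, one can compute in $\widetilde O(m)$ time a graph on $V$ with $\widetilde O(n/\epsilon)$ edges. With high probability, it is a $\sqrt\epsilon$-spectral sparsifier of $\mathcal G$ and preserves all resistances within $1\pm O(\epsilon)$.*

## 4 ALGORITHMS FOR COMPUTING RESISTANCE DIAMETER

We first show that $O(1/\epsilon)$ solves give all eccentricities once $g$ is known approximately. We then estimate $g$ and combine the two steps. The proofs are in the appendices.

### 4.1 Structure of Resistance Eccentricities

Fix $a\in\mathbb R^V$, which will be an estimate of $g$. For nonempty $U\subseteq V$, define
$$\ell_u(v)=\tfrac12a(u)-\Gamma(u,v),\qquad f_U(v)=\max_{u\in U}\ell_u(v).$$
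If $a=g$, then $c=g+2f_V$ by (F4). The maximum principle shows that taking a maximum of the functions $\ell_u$ keeps the total source current equal to one.

LEMMA 4.1. *For every $a$ and every nonempty $U$, the vector $\nu_U=e_s-Lf_U$ is a probability distribution. For every $S\ni s$,*
$$H_Sf_U-f_U=\Gamma_S\nu_U\ge0.\tag{2}$$

Taking $a=g$, $U=V$ and $S=\{s\}$ gives
$$c(v)=\sum_u\nu_V(u)\,r(u,v)+\text{constant}.$$

### 4.2 Algorithm Based on Harmonic Bounds

Lemma 4.1 yields the bounds $f_U\le f_V\le H_Sf_V$. Suppose $U$ contains a maximizer for every node of $S$. Then the upper bound equals $H_Sf_U$, and both bounds can be computed. Algorithm 1 repeatedly makes them meet at the node where they are farthest apart.

---

**Algorithm 1:** Sandwich$(a,\tau)$

**Input:** A vector $a$ and a tolerance $\tau$

**Output:** A set $U$, the vector $f_U$, and a maximizer $p(v)\in U$ of $\ell_u(v)$ for each $v$

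1. Set $S\leftarrow\{s\}$ and $U\leftarrow\{u\}$, where $u$ maximizes $a$. Compute $f_U$ from $\Gamma e_u$.
2. Compute the gap $q=-\Gamma_SLf_U$, and let $w$ maximize $q$.
3. If $q(w)\le\tau$, return $U$, $f_U$ and $p$.
4. Compute $\Gamma e_w$, and find $u\in V$ maximizing $\ell_u(w)$.
5. Add $w$ to $S$ and $u$ to $U$. Update $f_U$ and $p$ from $\Gamma e_u$, and go to line 2.

---

The analysis tracks the energy $\nu_U^\top\Gamma_S\nu_U$. This is at most the largest gap, because $\nu_U$ is a probability distribution. Each iteration reduces it in proportion to the square of that gap.

LEMMA 4.2. *Let $\Lambda\ge\rho$ and $0<\tau\le\Lambda$. Suppose all values of $\ell_u$ and $q$ are computed within $\eta\le\tau^2/(100\Lambda)$. Then Sandwich uses $O(\Lambda/\tau)$ solves and $O(n\Lambda/\tau)$ further operations. It ends with*
$$|U|\le24\Lambda/\tau+2,\qquad f_U\le f_V\le f_U+\tau+3\eta .$$

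Apply the lemma with exact solves, $a=g$, $\Lambda=\rho$ and $\tau=\epsilon\rho/4$. Together with (1), this gives a coreset whose size does not depend on $n$.

THEOREM 4.3. *For every connected graph with positive weights and every $\epsilon\in(0,1)$, there is a set $U$ of at most $96/\epsilon+2$ nodes such that*
$$\max_{u\in U}r(u,v)\ge(1-\epsilon)\,c(v)\qquad\text{for all }v\in V.$$

### 4.3 Deterministic Estimation of Single-Source Resistances

Estimating $g$ by random projection would still cost $\widetilde O(1/\epsilon^2)$ solves. We need only additive error $O(\epsilon\rho)$, so we can use nonnegativity instead.

LEMMA 4.4. *Let $X,Y$ be nonnegative square matrices of the same order, at most $n$, with row sums at most $1$. Let $n^{-O(1)}\le\alpha\le1/2$. A deterministic algorithm estimates every diagonal entry of $XY^\top$ within $\alpha$. It uses $\widetilde O(1/\alpha)$ products of $X$ and $Y$ with $0/1$ vectors, computed to inverse polynomial accuracy, and $\widetilde O(n/\alpha)$ further operations.*

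The row sums of $\Gamma$ can be far larger than $\rho$. However, we can write $\Gamma$ as a sum of $O(\log n)$ matrices of the form $XY^\top$ above, with suitably bounded coefficients. To do so, we join every node to $s$ by an extra resistor and remove these resistors in $O(\log n)$ batches.

LEMMA 4.5. *Given $\rho\le\Lambda\le n^{O(1)}$ and $n^{-O(1)}\le\alpha\le1/2$, a deterministic algorithm* Diag$(\Lambda,\alpha)$ *returns a vector $a$ with $\|a-g\|_\infty\le\alpha\Lambda$. It uses $\widetilde O(1/\alpha)$ solves and $\widetilde O(n/\alpha)$ further operations.*

### 4.4 The Complete Algorithm

Algorithm 2 finds the scale $\rho$ within a constant factor and then runs the two routines.

---

**Algorithm 2:** SandwichRD$(\mathcal G,\epsilon)$

**Input:** A connected graph $\mathcal G$ and a parameter $\epsilon$

**Output:** Estimates $\hat R(\mathcal G)$ and $\hat c(v)$, and a node $p(v)$ for each $v$

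1. Set $\Lambda\leftarrow n^{C+1}$.
2. While the largest entry of Diag$(\Lambda,1/8)$ is at most $3\Lambda/8$, halve $\Lambda$.
3. Set $a\leftarrow$ Diag$(\Lambda,\epsilon/64)$.
4. Set $(U,f_U,p)\leftarrow$ Sandwich$(a,\epsilon\Lambda/64)$.
5. Return $\hat c=a+2f_U$, $\ \hat R(\mathcal G)=\max_v\hat c(v)$, and $p$.

---

THEOREM 4.6. *Let $\mathcal G$ be a connected undirected graph with polynomially bounded weights, and let $n^{-2}\le\epsilon\le1/2$. SandwichRD is deterministic. It uses $\widetilde O(1/\epsilon)$ solves of accuracy $n^{-O(1)}$ and $\widetilde O(n/\epsilon)$ further operations. Its output satisfies*
$$(1-\epsilon)R(\mathcal G)\le\hat R(\mathcal G)\le(1+\epsilon)R(\mathcal G),$$
*and, for every $v\in V$,*
$$|\hat c(v)-c(v)|\le\epsilon\,c(v),\qquad r(v,p(v))\ge(1-\epsilon)\,c(v).$$
*The map $p$ takes $O(1/\epsilon)$ distinct values. Outputs with these guarantees can be computed*

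1. *deterministically, in $m^{1+o(1)}/\epsilon$ time;*
2. *with high probability, in $\widetilde O(\min\{m/\epsilon,\ m+n/\epsilon^2\})$ time.*

In particular, $\min_v\hat c(v)$ approximates the resistance radius $\min_v c(v)$ within $1\pm\epsilon$.

## 5 OPTIMALITY OF THE BOUNDS

### 5.1 Size of the Coreset

Theorem 4.3 is tight up to a constant factor. For even $n\ge4$, delete a perfect matching from the complete graph. The Laplacian has eigenvalue $n-2$ on vectors that take opposite values on each matched pair. It has eigenvalue $n$ on vectors orthogonal to $\mathbf 1$ that take equal values on each pair.

Matched nodes are therefore at resistance $2/(n-2)$. All other pairs of distinct nodes are at resistance
$$\frac1{n-2}+\frac1n=\Bigl(1-\frac1n\Bigr)\frac2{n-2}.$$
Hence, if $n<1/\epsilon$, the set $U$ must contain every node.

### 5.2 Number of Solves

Call an algorithm *solver-based* if it learns about the graph only through solves of accuracy $\delta\le1/2$, and is correct for every solver meeting Definition 3.1. It may be adaptive and randomized, and its other computation is unrestricted. SandwichRD is solver-based.

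THEOREM 5.1. *Let $\epsilon$ be sufficiently small, and let $n\ge\lfloor1/(10\epsilon)\rfloor$. Suppose a solver-based algorithm approximates $R(\mathcal G)$ within $1\pm\epsilon$, with probability at least $2/3$, on every connected $n$-node graph with weights in $[1/2,n^3]$. Then its worst-case number of solves is*
$$\Omega\!\left(\frac1{\epsilon\,\log(1/\epsilon)\,\log(1/\delta)}\right).$$

For $\delta=n^{-O(1)}$, this is $\Omega(1/(\epsilon\log^2n))$, matching Theorem 4.6 up to powers of $\log n$. It is not a lower bound on the running time of algorithms that read the edges directly.

## 6 CONCLUSION

For polynomially bounded weights, $\widetilde O(1/\epsilon)$ deterministically chosen Laplacian solves approximate the resistance diameter and all resistance eccentricities. For solver-based algorithms on weighted graphs with $n=\Omega(1/\epsilon)$, this number is optimal up to logarithmic factors. The main tool is the representation of eccentricities by a single probability distribution, which also yields coresets of optimal size. Our results are theoretical. We have not implemented the algorithm or optimized the logarithmic factors in Lemma 4.5.

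## A PROOF OF LEMMA 4.1

**Proof.** Fix $v$, and choose $u\in U$ with $f_U(v)=\ell_u(v)$. The function $f_U-\ell_u$ is nonnegative and vanishes at $v$, so $(L(f_U-\ell_u))(v)\le0$. By (F4),
$$(Lf_U)(v)\le(L\ell_u)(v)=e_s(v)-e_u(v)\le e_s(v).$$
Thus $\nu_U\ge0$. Its entries sum to $1$ because $\mathbf 1^\top L=0$. Finally, $\Gamma_Se_s=0$, so
$$H_Sf_U-f_U=-\Gamma_SLf_U=\Gamma_S\nu_U,$$
which is nonnegative by (F1). $\square$

## B PROOF OF LEMMA 4.2

**Proof.** All symbols denote exact values for the sets chosen by the algorithm. Initially $f_U(s)=f_V(s)$. Line 4 finds $u$ with $\ell_u(w)\ge f_V(w)-2\eta$, and $f_U$ never decreases. Hence, whenever line 2 is reached,
$$f_U\le f_V\le f_U+2\eta\quad\text{on }S.\tag{3}$$
At termination $q\le\tau+\eta$. By (2), (3) and (F2),
$$f_V\le H_Sf_V\le H_Sf_U+2\eta=f_U+q+2\eta\le f_U+\tau+3\eta .$$

It remains to count the updates. Consider one that changes $(S,U)$ to $(S',U')$, and put
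$$\nu=\nu_U,\qquad\nu'=\nu_{U'},\qquad\Phi=\nu^\top\Gamma_S\nu,\qquad\Phi'=\nu'^\top\Gamma_{S'}\nu'.$$
By Lemma 4.1, $\Phi=\nu^\top q\le\max q$. The chosen node satisfies $q(w)\ge\max q-2\eta$ and $q(w)>\tau-\eta$. Since $\eta\le\tau/100$,
$$q(w)\ge\tfrac12\max\{\Phi,\tau\}.\tag{4}$$
In particular $w\notin S$, because $q$ vanishes on $S$.

Let $x=\nu-\nu'$ and $d=f_{U'}-f_U$. Then $d\ge0$ everywhere, and $d\le2\eta$ on $S$ by (3). By (2) and (F2),
$$\Gamma_Sx=d-H_Sd\ge-2\eta .$$
Since $\nu'$ is a probability distribution, $\nu'^\top\Gamma_Sx\ge-2\eta$.

We have $\Gamma_S(w,w)\le\Lambda$ by (F1). The Cauchy–Schwarz inequality and (F3) therefore give, respectively,
$$x^\top\Gamma_Sx\ge\frac{(\Gamma_Sx)(w)^2}{\Lambda},\qquad\nu'^\top\Gamma_S\nu'\ge\Phi'+\frac{(\Gamma_S\nu')(w)^2}{\Lambda}.$$
The two quantities squared here sum to $q(w)$. Expanding $\Phi=(x+\nu')^\top\Gamma_S(x+\nu')$ and using (4), we obtain
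$$\Phi-\Phi'\ge\frac{q(w)^2}{2\Lambda}-4\eta\ge\frac{\max\{\Phi,\tau\}^2}{8\Lambda}-\frac{\tau^2}{25\Lambda}\ge\frac{\max\{\Phi,\tau\}^2}{12\Lambda}.$$

The energy is nonnegative. Each update thus increases $1/\Phi$ by at least $1/(12\Lambda)$, where $1/0=\infty$. So at most $12\Lambda/\tau+1$ updates begin with $\Phi>\tau$. Each update also decreases $\Phi$ by at least $\tau^2/(12\Lambda)$. So at most $12\Lambda/\tau$ updates begin with $\Phi\le\tau$. Every iteration uses $O(1)$ solves and $O(n)$ other operations, and adds at most one node to $U$. $\square$

## C PROOF OF LEMMA 4.4

We use a standard small-bias family [3]. For $0<\beta\le1/4$, there is a family $\mathcal H_\beta$ of $O(\beta^{-2}\log^2n)$ maps $V\to\{0,1\}$ such that
$$\Pr_{h\in\mathcal H_\beta}[h(u)=h(u')]\le\tfrac12+\beta\qquad(u\ne u').\tag{5}$$
To construct it, regard the $b=\lceil\log_2n\rceil$ bits of $u$ as the coefficients of a polynomial $\pi_u$ over $\mathbb F_{2^k}$, where $k=\lceil\log_2(b/\beta)\rceil$. For $x,y\in\mathbb F_{2^k}$, let $h_{x,y}(u)$ be the inner product modulo $2$ of the bit vectors of $\pi_u(x)$ and $y$. Distinct polynomials agree at fewer than $b$ points $x$. At every other $x$, exactly half of the choices of $y$ give a collision. This proves (5). Constructing the family and evaluating a map take time polynomial in $b/\beta$.

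**Proof.** For a partition $\mathcal P$ of the column indices, define
$$z_{\mathcal P}(v)=\sum_{B\in\mathcal P}(X\mathbf 1_B)(v)\,(Y\mathbf 1_B)(v)=(XY^\top)(v,v)+\operatorname{err}_{\mathcal P}(v).$$
The error is the sum of $X(v,u)Y(v,u')$ over ordered pairs $u\ne u'$ in a common class. It lies in $[0,1]$. With $2|\mathcal P|$ products, we compute all entries of $z_{\mathcal P}$ within $\xi=\alpha/1000$.

Let $t=\lceil\log_2(200/\alpha)\rceil$ and $\beta=1/(2t)$. Write $\mathcal P\wedge h$ for the partition obtained by splitting each class according to $h$. By (5),
$$\mathbb E_{h\in\mathcal H_\beta}\operatorname{err}_{\mathcal P\wedge h}(v)\le(\tfrac12+\beta)\operatorname{err}_{\mathcal P}(v).\tag{6}$$

The algorithm works in passes. Let $Z$ be the set of rows that have no estimate yet.

*Choosing a partition.* Start from the partition with one class, and refine it $t$ times. Each time, use the map $h$ that minimizes the computed mean of $z_{\mathcal P\wedge h}$ over $Z$. By (6), a mean error $\mu$ becomes at most $(\frac12+\beta)\mu+2\xi$. The final partition $\mathcal P$ therefore has mean error at most
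$$2^{-t}(1+1/t)^t+8\xi\le\alpha/32 .$$

*Certifying rows.* Compute $\chi(v)=z_{\mathcal P}(v)-\mathbb E_hz_{\mathcal P\wedge h}(v)$ within $2\xi$. By (6) and the nonnegativity of errors,
$$\tfrac14\operatorname{err}_{\mathcal P}(v)\le\chi(v)\le\operatorname{err}_{\mathcal P}(v).$$
If the computed $\chi(v)$ is at most $\alpha/8$, output the computed $z_{\mathcal P}(v)$ and remove $v$ from $Z$. The error of this output is at most $4(\alpha/8+2\xi)+\xi\le\alpha$.

By Markov's inequality, at least half of the rows in $Z$ have $\operatorname{err}_{\mathcal P}(v)\le\alpha/16$. All of these are removed, since $\alpha/16+2\xi\le\alpha/8$. Hence there are $O(\log n)$ passes. Each examines $O(t|\mathcal H_\beta|)=\widetilde O(1)$ partitions with at most $2^{t+1}=O(1/\alpha)$ classes, which gives the stated costs. $\square$

## D PROOF OF LEMMA 4.5

**Proof.** Set $a(s)=0$, and index all matrices by $V'=V\setminus\{s\}$. Let $\lambda=1/(3\Lambda)$. For $A\subseteq V'$, put
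$$M_A=L[V',V']+\lambda I_A,\qquad K_A=\lambda M_A^{-1}.$$
A product with $K_A$ costs one solve. The matrix $M_A$ is symmetric positive definite with nonpositive off-diagonal entries, so $K_A$ is symmetric and nonnegative. For $F\subseteq A$ and $B=A\setminus F$, the resolvent identity gives
$$K_B-K_A=K_AI_FK_B.\tag{7}$$
In particular $K_A\le K_\emptyset=\lambda\Gamma$. Also $M_A\mathbf 1\ge\lambda\mathbf 1_A$. Hence
$$K_A(v,v)\le\tfrac13,\qquad K_A\mathbf 1_A\le\mathbf 1.\tag{8}$$

*Choosing a batch.* For nonempty $A$, we find $F\subseteq A$ with
$$|F|\ge|A|/14,\qquad K_A\mathbf 1_F\le0.9\ \text{ on }F.\tag{9}$$
For $h\in\mathcal H_{1/8}$ and $v\in A$, let $t_h(v)$ be the sum of $K_A(v,u)$ over all $u\in A$ with $h(u)=h(v)$. By (5) and (8),
$$\mathbb E_h\,t_h(v)\le K_A(v,v)+\tfrac58\bigl(1-K_A(v,v)\bigr)\le\tfrac34 .$$
So for some $h$, the mean of $t_h$ over $A$ is at most $3/4$. By Markov's inequality, at least $|A|/7$ nodes then have $t_h(v)\le7/8$. At least half of these share the same value of $h$.

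For each $h\in\mathcal H_{1/8}$ and $i\in\{0,1\}$, compute $K_A\mathbf 1_{A\cap h^{-1}(i)}$ within $0.01$. Keep the nodes of $A\cap h^{-1}(i)$ whose computed value is at most $0.89$. The largest set kept satisfies (9), since $K_A\ge0$. This takes $\widetilde O(1)$ solves.

*Bounding the row sums.* Let $B=A\setminus F$, $y=K_B\mathbf 1_F$ and $y^*=\max_{v\in F}y(v)$. By (7),
$$y=K_A\mathbf 1_F+K_AI_Fy\le(1+y^*)K_A\mathbf 1_F .$$
Restricting to $F$ and using (9) gives $y^*\le0.9(1+y^*)$, so $y^*\le9$. By (8), $y\le10$ everywhere. Thus $X=K_AI_F$ and $Y=K_BI_F/10$ are nonnegative with row sums at most $1$, and
$$K_B-K_A=10XY^\top.$$

*Summing over batches.* Starting from $A_0=V'$, remove batches until $A_J=\emptyset$. By (9), $J\le14\ln n+1$. We have
$$\lambda\Gamma=K_{A_0}+\sum_{j=0}^{J-1}(K_{A_{j+1}}-K_{A_j}).$$
Lemma 4.4 applies to each difference. By (8), it also applies to the first term, with $X=K_{A_0}$ and $Y=I$. Run it on every term with accuracy $\alpha/(30(J+1))$. This estimates the diagonal of $\lambda\Gamma$ within $\alpha/3$, and hence $g$ within $\alpha\Lambda$. The total cost is $\widetilde O(1/\alpha)$ solves and $\widetilde O(n/\alpha)$ other operations. $\square$

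## E PROOF OF THEOREM 4.6

**Proof.** We first prove correctness. Initially $\Lambda\ge\rho$, since a resistance is at most the total resistance of any connecting path. By Lemma 4.5, line 2 halves $\Lambda$ only if $\rho\le\Lambda/2$, and it stops only if $\rho>\Lambda/4$. As $\rho\ge n^{-C-1}$, it stops after $O(\log n)$ rounds with $\rho\le\Lambda<4\rho$.

Let $\tau=\epsilon\Lambda/64$ and $\eta=\tau^2/(100\Lambda)$. The tolerance $\eta$ is inverse polynomial, so solves of accuracy $n^{-O(1)}$ meet the hypothesis of Lemma 4.2. Indeed, taking maxima does not accumulate errors, and by (F2) the map $f\mapsto H_Sf-f$ at most doubles them.

By (1), $8\tau\le\epsilon\,c(v)$ for every $v$. Since $\|a-g\|_\infty\le\tau$, (F4) gives
$$|a(v)+2f_V(v)-c(v)|\le2\tau.$$
Lemma 4.2 and the error in the computed $f_U$ now yield
$$|\hat c(v)-c(v)|\le2\tau+2(\tau+3\eta)+2\eta\le8\tau\le\epsilon\,c(v).$$
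Taking maxima proves the bound on $\hat R(\mathcal G)$.

The computed maximizer satisfies $\ell_{p(v)}(v)\ge f_U(v)-2\eta\ge f_V(v)-2\tau$. Therefore
$$r(v,p(v))\ge g(v)+2\ell_{p(v)}(v)-\tau\ge g(v)+2f_V(v)-5\tau\ge c(v)-6\tau\ge(1-\epsilon)c(v).$$
Also $p(v)\in U$, and $|U|=O(\Lambda/\tau)=O(1/\epsilon)$.

We turn to the running time. Lemmas 4.2 and 4.5 bound the numbers of solves and other operations. Lemma 3.2 then gives the times $m^{1+o(1)}/\epsilon$ and $\widetilde O(m/\epsilon)$.

For the bound $\widetilde O(m+n/\epsilon^2)$, first apply Lemma 3.3 with a small constant multiple of $\epsilon$. The resulting graph is a spectral sparsifier. Its weights are therefore at most $n^{O(1)}$, and its nonzero eigenvalues are at least $n^{-O(1)}$. Delete its edges of weight below $n^{-C'}$. For a large enough constant $C'$, this changes resistances by a factor within $1\pm\epsilon/10$. Now run SandwichRD with parameter $\epsilon/10$ on the remaining $\widetilde O(n/\epsilon)$ edges. The analysis above applies, since it needs only that the parameter be inverse polynomial. $\square$

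## F HARD INSTANCES FOR THEOREM 5.1

Let $N=\lfloor1/(10\epsilon)\rfloor$, $P=I-\mathbf 1\mathbf 1^\top/N$ and $p_v=Pe_v$. Let $W$ be an $N\times N$ matrix of independent standard Gaussians. Put
$$Z=\frac{P(W+W^\top)P}{\sqrt2},\qquad\sigma=\frac1{100\sqrt{\ln N}},$$
$$L_0=NP+\sigma Z,\qquad L_v=L_0-p_vp_v^\top\quad(1\le v\le N).$$

LEMMA F.1. *For large $N$, the following holds with probability at least $1-2/N^2$. Each of $L_0,\dots,L_N$ is the Laplacian of a complete graph with weights in $[1/2,3/2]$. Every $(1\pm\epsilon)$-approximation of the resistance diameter is below $2/N+0.5/N^2$ for $L_0$, and above this value for $L_1,\dots,L_N$.*

**Proof.** Each entry of $Z$ is a centered Gaussian of variance at most $2$. By a union bound, all entries of $\sigma Z$ have absolute value at most $0.04$, except with probability $2/N^2$. Assume this event.

The off-diagonal entries of $NP$ equal $-1$, and those of $p_vp_v^\top$ have absolute value at most $1/N$. All row sums vanish. This proves the first claim.

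For any of these Laplacians $L$, write $D=L-NP$. Since $L\succeq NP/2$, we have
$$L^\dagger=\frac PN-\frac D{N^2}+\frac{DL^\dagger D}{N^2},\qquad0\preceq L^\dagger\preceq\frac{2P}N .$$
For $L_0$ and any $b=e_u-e_{u'}$, we have $|b^\top Db|\le0.16$ and $\|Db\|^2\le0.0064N$. Thus the diameter is at most $2/N+0.18/N^2$.

For $L_v$, take $b=e_v-e_u$ with $u\ne v$. Then $b^\top p_v=1$, so $-b^\top Db\ge0.84$. Thus the diameter is at least $2/N+0.84/N^2$.

Since $\epsilon\le1/(10N)$, the approximations are at most $2/N+0.4/N^2$ in the first case and at least $2/N+0.6/N^2$ in the second. $\square$

## G PROOF OF THEOREM 5.1

**Proof.** First let $n=N$, and suppose the algorithm makes at most $k$ solves.

*Replacing solves by products.* For the graphs of Lemma F.1, $\frac12NP\preceq L\preceq\frac32NP$. Given a request $(T,\Delta,b)$, put $\bar M=(NP+\Delta)[T,T]$. This matrix is known, and $\frac12\bar M\preceq M\preceq\frac32\bar M$. Starting from $x=0$, iterate
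$$x\leftarrow x+\bar M^{-1}(b-Mx).$$
Each step uses one product with $L$ and at least halves the error in the $M$-norm. So $\lceil\log_2(1/\delta)\rceil$ steps implement a valid solver.

With this solver, the algorithm makes at most $Q=k\lceil\log_2(1/\delta)\rceil$ products with $L$. We run it on all outcomes of $L_0,\dots,L_N$, and stop it after $Q$ products if necessary. We show that $Q=\Omega(N/\log N)$, and may assume $Q<N-1$. By linearity and $L\mathbf 1=0$, we may also assume that the queries are exactly $Q$ orthonormal vectors $x_1,\dots,x_Q$ in $\mathbf 1^\perp$.

Let $\mathbb P_v$ be the law of the transcript, including the algorithm's random choices, on input $L_v$. By Lemma F.1 and the success probability of the algorithm,
$$\operatorname{TV}(\mathbb P_0,\mathbb P_v)\ge\tfrac13-4/N^2\ge\tfrac14\qquad(1\le v\le N).\tag{10}$$

*Information in one product.* Let $P_t$ be the projection onto the orthogonal complement of $\mathbf 1,x_1,\dots,x_{t-1}$. Since $L$ is symmetric, the earlier answers determine $(I-P_t)Lx_t$. Only $P_tLx_t$ is new.

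In any orthonormal basis of $\mathbf 1^\perp$, the entries of $Z$ on and above the diagonal are independent centered Gaussians. Their variance is $2$ on the diagonal and $1$ above it. In a basis that starts with the query vector, the query reveals the first row and column, and the remaining block is independent of them. By induction, given the earlier transcript, $P_tZP_t$ has this same Gaussian law on the range of $P_t$. This holds under each $\mathbb P_v$, because $L_v-\sigma Z$ is a fixed matrix.

Consequently $P_tLx_t$ is conditionally Gaussian with covariance $\sigma^2(P_t+x_tx_t^\top)$. Its mean is $Nx_t$ under $\mathbb P_0$, and $Nx_t-x_t(v)P_tp_v$ under $\mathbb P_v$. Since $\|P_tp_v\|\le1$, the Kullback–Leibler divergence between these two Gaussians is at most $x_t(v)^2/(2\sigma^2)$. The chain rule gives
$$\sum_{v=1}^N\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_v)\le\frac1{2\sigma^2}\,\mathbb E_0\sum_{t=1}^Q\|x_t\|^2=\frac Q{2\sigma^2}.$$
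By (10) and Pinsker's inequality, each term on the left is at least $1/8$. Hence $Q\ge\sigma^2N/4=\Omega(N/\log N)$, which proves the theorem for $n=N$.

*Larger $n$.* Attach $n-N$ leaves to a fixed node by edges of weight $N^3$. This raises the diameter by at most $2/N^3$, so the threshold of Lemma F.1 still separates the cases for large $N$. Include these known edges in $\bar M$. A product with the enlarged Laplacian needs one product with the original one, so the same argument applies. $\square$

## H SIZE OF THE APPROXIMATE CONVEX HULL ON A STAR

Let $\mathcal G$ be an unweighted star and let $\epsilon\le1/4$. Suppose the embedding $v\mapsto y_v$ used by FastRD preserves all resistances, as squared distances, within $1\pm\epsilon$.

Fix a leaf $v$. Let $z=\sum_{u\ne v}\lambda_uy_u$ be a convex combination that puts weight $\kappa$ on the center. Then
$$\begin{aligned}\|y_v-z\|^2&=\sum_u\lambda_u\|y_v-y_u\|^2-\frac12\sum_{u,u'}\lambda_u\lambda_{u'}\|y_u-y_{u'}\|^2\\&\ge(1-\epsilon)(2-\kappa)-(1+\epsilon)(1-\kappa)\ \ge\ 1-3\epsilon\ \ge\ \frac14 .\end{aligned}$$
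The squared hull tolerance of FastRD is at most $(\epsilon/12)^2\cdot2(1+\epsilon)<1/4$. Every leaf must therefore be selected, so $l\ge n-1$ and FastRD compares $\Omega(n^2)$ pairs.
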